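\documentclass[]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,square]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\ind}[1]{\mathbb I(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vone}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\assumption}[1]{\textbf{\textit{(A#1)}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Perfect Spectral Clustering with Many Covariates,\\ Down to the Sharp Threshold}
\author{Claude}
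\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Edges in a network often reflect both latent communities and observed node covariates. Hehir, Niu and Slavkovi\'c showed that the communities can be recovered perfectly when there is a fixed number of discrete covariates, the link is logarithmic, the latent block matrix has full rank, and degrees exceed a power of $\log n$. We find the sharp threshold for perfect recovery, which occurs at degrees of order $\log n$, and attain it in polynomial time with up to $n/\log^3 n$ covariates whose effects are unknown and bounded in total. The result allows general link functions, any number of covariate levels, singular block matrices, and covariates correlated with the communities. The main tool is a projection, computed from the covariates alone, that suppresses all covariate effects simultaneously. We also obtain perfect recovery under degree correction and, for finitely many covariate values, attain the threshold without knowing the link.
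\end{abstract}

\section{Introduction}

People form ties partly because of traits that an analyst can see and partly because of groups that the analyst cannot. A clustering method that ignores the visible traits may simply rediscover them. The additive-covariate stochastic block model (ACSBM) \cite{mele,hehir} keeps the two influences apart: after a link function is applied, each edge probability is the sum of a latent block term and one homophily term for each covariate.

Hehir, Niu and Slavkovi\'c \cite{hehir} gave a spectral algorithm that recovers the $K$ latent communities of this model perfectly with high probability. They divide the nodes into the $\tilde L$ cells on which all covariates are constant, cluster each cell, and match the clusters across cells. Their guarantee (Theorems~1--3 of the arXiv version, to which we refer throughout) holds for fixed $\tilde L$, the log link, a full-rank block matrix, every community present in every cell, and degrees $\omega(\log^{4c} n)$ for a constant $c>1$. They leave open other links, degree correction, continuous covariates and growing $\tilde L$, and they expect their approach to be limited to $K\tilde L=o(\sqrt n)$. Since $\tilde L$ is exponential in the number of covariates, this limit is reached with about $\frac12\log_2 n$ binary covariates.

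We show that cells can be dispensed with. Section~\ref{sec:model} defines the model and shows that all covariate effects are nearly confined to one known subspace of dimension $o(n)$. Section~\ref{sec:procedure} turns this into an algorithm. Section~\ref{sec:results} states the guarantees and a matching impossibility result, with proofs in Appendix~\ref{appendix}. Examples and limitations follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}.

\textbf{Related Work.} Without covariates, the threshold for perfect recovery in the stochastic block model (SBM) is given by the Chernoff--Hellinger divergence \cite{abh,as1}, and it can be attained with unknown parameters \cite{as2}. Recent work treats optimal spectrally initialized methods \cite{zhou,liu} and degree correction \cite{gao2,arts}. Sharp thresholds are also known when node attributes are side information about the labels \cite{dreveton,asadi}, and when nodes have observed positions in a space of fixed dimension \cite{gaudio}. These results do not address a growing number of unknown covariate effects on the edges.

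Among models in which covariates act on the edges, the spectral methods of \cite{mele,mu} use a fixed number of discrete covariates and polynomially large degrees. Huang, Sun and Feng \cite{huang} treat pairwise covariates that are independent of the communities. Ma, Ma and Yuan \cite{ma} fit a latent space model by nuclear norm penalization, assuming that the covariate matrix has large stable rank; a binary homophily matrix has rank at most two. Related likelihood methods appear in \cite{msz,fan}. Kitamura and Laage \cite{kitamura} allow nonparametric covariate effects by localizing in covariate space, and match local labels under restrictions such as assortativity. To our knowledge, none of these papers identifies the threshold for perfect recovery.

The closest work is \cite{hehir}. We also use several established ideas: nuclear norm constrained fitting of binary matrices \cite{davenport,ma}, the convex loss matched to a link \cite{auer}, and likelihood refinement of a rough clustering on held-out data \cite{as1,gao1,leizhu}. Projecting out directions associated with regressors is familiar from panel models with interactive effects \cite{pesaran,moon}, and our projection is a truncated higher-order singular value decomposition \cite{hosvd} of the orthonormalized covariate array.

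\textbf{Contribution.} We strengthen the guarantee of \cite{hehir} in three theorems, each of which covers the whole setting of that paper.
\begin{itemize}
\item Theorem~\ref{thm:main}, the main result, gives an explicit signal strength $\Gamma_n$ such that perfect recovery is possible in polynomial time if $\liminf\Gamma_n>1$ and impossible if $\limsup\Gamma_n<1$. It allows a general known link and $M\le n/\log^3 n$ covariates, so the number of cells may be $\exp(n^{1-o(1)})$ or infinite. The impossibility holds even with known parameters, so estimating the covariate effects does not move the threshold.
\item Theorem~\ref{thm:profile} adds unknown degree effects and permits any covariate distribution, with communities possibly absent at some covariate values. It requires degrees at least $C(M+\log n)$.
\item Theorem~\ref{thm:finite} attains the threshold for a fixed number of cells when the link and all parameters are unknown. The block matrix need only have distinct rows.
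\end{itemize}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\ind{\cdot}$ for an indicator and $\vone$ for a vector of ones. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$; on vectors $\|\cdot\|_2$ is Euclidean. The pair $(\theta',Z')$ is an independent copy of a generic node's $(\theta,Z)$. For a function $u$ of two covariate values, $\|u\|^2=\E\,u(Z,Z')^2$ and $r_u(z)=\E|u(z,Z')|$. A labeling is \emph{perfect} if it equals the true one up to a permutation of $[K]$. The positive constants $c,C$ may change between occurrences and never depend on $n$.

\section{Network Model and Representation}
\label{sec:model}

We work with an extension of the ACSBM that admits general pairwise features and degree effects.

\begin{definition}
\label{def:model}
Node $i\in[n]$ has a latent community $\theta_i\in[K]$, an observed covariate $Z_i\in\cZ$ and a latent degree effect $a_i\in\R$. Let $x_1,\dots,x_M$, $M\ge1$, be known bounded symmetric functions on $\cZ^2$, and put $s_b=\sum_m b_mx_m$ for $b\in\R^M$. Given these node variables, the adjacency matrix $Y$ is symmetric with zero diagonal and has independent entries $Y_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, where
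$$
P_{ij}=\alpha_nf(H_{ij}),\qquad H_{ij}=B_{\theta_i\theta_j}+s_\beta(Z_i,Z_j)+a_i+a_j .
$$
Here $B\in\R^{K\times K}$ is symmetric, $\beta\in\R^M$, $f$ is increasing and $\alpha_n\in(0,1]$. The same formulas define $H_{ii}$ and $P_{ii}$. We write $d=n\alpha_n$.
\end{definition}

The ACSBM is the case $a_i=0$, $\cZ=[L_1]\times\dots\times[L_M]$ and $x_m(z,z')=\ind{z_m=z_m'}$. The guarantee of \cite{hehir} concerns $f=\exp$. With $f=\exp$, the $a_i$ give the degree correction of \cite{karrer}.

\begin{remark}
\label{rmk:links}
Suppose that $P_{ij}=g^{-1}(v_n+w_nH_{ij})$ for a link $g$, with all $H_{ij}$ in a fixed compact interval. On that interval, $f(x)=g^{-1}(v_n+w_nx)/\alpha_n$. We will need $f$ and $f'$ to be bounded above and away from zero. This holds for the log and logit links with $(v_n,w_n)=(\log\alpha_n,1)$, and for the identity link with $(v_n,w_n)=(0,\alpha_n)$ on a positive interval. By Mills' ratio it holds for the sparse probit link with $v_n=\Phi^{-1}(\alpha_n)$ and $w_n=1/|v_n|$. In dense networks it holds whenever $g^{-1}$ is positive with a continuous positive derivative. Outside the interval we may extend $f$ linearly with a small slope, which does not change the model.
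\end{remark}

\subsection{The Covariate Subspace}

Fix a set $A$ of $N$ nodes, restrict all matrices to $A\times A$, and let $S_b=(s_b(Z_i,Z_j))_{i,j\in A}$. The columns of the matrices $S_b$ may span all of $\R^A$, so they cannot in general be projected out exactly. An approximate projection is much cheaper.

\begin{definition}
\label{def:V}
Let $E_1,\dots,E_{M'}$ be a Frobenius-orthonormal basis of $\{S_b:b\in\R^M\}$, and let $T=\sum_mE_m^2$. The covariate subspace $V$ is spanned by $\vone$ and the eigenvectors of $T$ with eigenvalue greater than $\sqrt{M/N}$. Let $Q$ be the orthogonal projection onto $V^\perp$.
\end{definition}

\begin{proposition}
\label{prop:V}
We have $\dim V\le\sqrt{MN}+1$, and $\|S_bQ\|_2\le(M/N)^{1/4}\|S_b\|_F$ for every $b\in\R^M$. Moreover,
$$
HQ=X+S_\beta Q,
$$
where row $i$ of $X$ is $(Q\mu_{\theta_i})^T$ and $\mu_k=(B_{k\theta_j}+a_j)_{j\in A}$.
\end{proposition}

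It matters that $Q$ acts on one side only. Up to an error of small spectral norm, the rows of $HQ$ then take just $K$ values, whatever the covariates and degree effects of the corresponding nodes.

\section{Proposed Spectral Clustering Procedure}
\label{sec:procedure}

The procedure takes as input $Y$, the covariates, $K$, the function $\alpha_nf$, a bound $R$ on the parameters, and a compact convex set $\cB$ containing $\beta$. For the ACSBM, $\cB$ is the $\ell_1$ ball of radius $R$. Under the log link only the order of $\alpha_n$ is needed, since a constant factor can be moved into $B$. With $F$ an antiderivative of $f$, we use the convex loss
$$
\ell(h,y)=F(h)-yh/\alpha_n .
$$
There are three parts, each defined relative to a node set $A$ of size $N$.

\emph{Part 1: projected spectral clustering.} Let $\hat H$ minimize $\sum_{i,j\in A}\ell(H'_{ij},Y_{ij})$ over all $H'=G+S_b$ such that $b\in\cB$ and $G$ is symmetric with $\|G\|_*\le(K+2)RN$ and $\max_{ij}|G_{ij}|\le3R$. Compute a best rank-$K$ approximation of $\hat HQ$, and apply $K$-means to its rows to obtain labels on $A$. The fitted $G$ and $S_b$ need not be accurate separately, since only their sum is used.

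\emph{Part 2: parameter fitting.} Given labels $\hat\theta$ on $A$, let $(\hat B,\hat\beta)$ minimize
$$
\sum_{i,j\in A,\ i\ne j}\ell\big(B'_{\hat\theta_i\hat\theta_j}+s_b(Z_i,Z_j),\,Y_{ij}\big)
$$
over $b\in\cB$ and symmetric $B'$ with entries in $[-R,R]$.

\emph{Part 3: classification.} For a node $i\notin A$, put $\hat p^k_j=\alpha_nf(\hat B_{k\hat\theta_j}+s_{\hat\beta}(Z_i,Z_j))$ and
\begin{equation}
\label{eq:classify}
\hat\theta_i=\arg\max_{k\in[K]}\sum_{j\in A}\big(Y_{ij}\log\hat p_j^k-\hat p_j^k\big).
\end{equation}

Algorithm~\ref{alg:main} runs Parts~2 and~3 twice. The first pass produces labels so accurate that the second fit is reliable even at the most atypical covariate value in the sample.

\begin{algorithm}
\caption{Projected Spectral Clustering with Refinement}
\label{alg:main}
\begin{algorithmic}
\STATE Split $[n]$ into $J=\max\{3,\lceil\log\log n\rceil\}$ fixed folds $I_1,\dots,I_J$ with sizes differing by at most one
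\FOR{$t=1,\dots,J$}
\STATE Let $A_0:=I_{t+1}$ (with $I_{J+1}=I_1$) and $A_1:=[n]\setminus(I_t\cup A_0)$
\STATE Label $A_0$ by Part 1
\STATE Run Part 2 on $A_0$, and label $A_1$ by Part 3
\STATE Run Part 2 on $A_1$, and label $I_t$ by Part 3
\ENDFOR
\STATE Run Part 1 on $[n]$ to obtain a reference labeling
\STATE For each $t$, permute the label names given to $I_t$ in round $t$ to agree best with the reference
\STATE {\bfseries return} the resulting labeling of $I_1\cup\dots\cup I_J$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Throughout, $K$-means stands for any constant-factor approximation, such as \cite{kanungo}. The other steps are spectral decompositions and convex programs. We analyze exact minimizers, but an error of $1/n$ in the objectives changes none of the bounds. The running time is therefore polynomial whenever $f$, the features and $\cB$ are efficiently represented. Ties, and undefined steps such as averaging over an empty cluster, may be resolved arbitrarily.
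\end{remark}

We also analyze two variants. Both finish by aligning the folds to a reference labeling, as in Algorithm~\ref{alg:main}.

\emph{Profile variant.} Use two folds. Let $A$ be either one, and run Part~1 on $A$ to obtain $\hat H$ and clusters $\hat C_1,\dots,\hat C_K$. For $i\notin A$, let $\mathcal H_{ik}$ be the set of vectors $h\in\R^A$ of the form
\begin{equation}
\label{eq:candidates}
h_j=\frac1{|\hat C_k|}\sum_{i'\in\hat C_k}\big(\hat H_{i'j}-s_b(Z_{i'},Z_j)\big)+s_b(Z_i,Z_j)+\tau,\qquad b\in\cB,\quad|\tau|\le2R .
\end{equation}
Give node $i$ the label $k$ that minimizes $\min_{h\in\mathcal H_{ik}}\sum_{j\in A}\ell(h_j,Y_{ij})$.

\emph{Link-free variant.} Suppose $|\cZ|=\tilde L$ is fixed. This variant follows the cluster-and-match plan of \cite{hehir} with a different matching criterion, and uses only $Y$, the covariates and $K$. Given $A$, take a best rank-$K\tilde L$ approximation of $Y$ on $A\times A$, and apply $K$-means to its rows separately within each cell. Let $\hat\Omega$ be the $K\tilde L\times K\tilde L$ matrix of averages of $Y$ over pairs of the resulting clusters. Fix a cell $z_0$, and relabel the clusters of each cell $z$ so that the identity permutation minimizes
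\begin{equation}
\label{eq:match}
\sigma\longmapsto\sum_{k=1}^K\big\|\hat\Omega_{(\sigma(k),z),*}-\hat\Omega_{(k,z_0),*}\big\|_2^2 .
\end{equation}
For each of the $J$ folds, do this with $A=[n]\setminus I_t$ and label $I_t$ by \eqref{eq:classify} with $\hat p^k_j=\hat\Omega_{(k,Z_i),(\hat\theta_j,Z_j)}$. The reference labeling is the one obtained from $A=[n]$.

\section{Consistency Results}
\label{sec:results}

We give one bound for each part of the procedure and then state the three theorems.

\textbf{Setting.} Fix $K\ge2$ and constants $R,\Lambda\ge1$ and $\gamma,\kappa>0$. Everything else in Definition~\ref{def:model} may depend on $n$. The triples $(\theta_i,Z_i,a_i)$ are i.i.d., with $\Pr(\theta=k)\ge\gamma$ for all $k$. We have $|B_{kl}|\le R$, $|a_i|\le R$, $\beta\in\cB$, and $|s_b|\le R$ for all $b\in\cB$. Any two rows of $B$ differ by at least $\gamma$ in some entry. The difference quotients of $f$ lie in $[1/\Lambda,\Lambda]$ on $\R$, and so do the values of $f$ on $[-4R,4R]$. These conditions are in force from now on. They make all expected degrees of order $d$.

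\textbf{Assumptions.} Each result uses a subset of the following.
\begin{itemize}
\item[\assumption{1}] $\E\,\Var(B_{k\theta}-B_{k'\theta}\mid Z)\ge\gamma$ for all $k\ne k'$.
\item[\assumption{2}] $\Pr(\theta=k\mid Z)\ge\gamma$ almost surely, for all $k$.
\item[\assumption{3}] $\Pr(r_u(Z)>t\|u\|)\le2e^{-t^2/\kappa^2}$ for all $t>0$ and all $u\in\mathrm{span}\{1,x_1,\dots,x_M\}$.
\end{itemize}
Assumption \assumption{1} says that the contrast between two communities is not a function of the covariates. For fixed $B$ and under \assumption{2}, it holds (after decreasing $\gamma$) exactly when no two rows of $B$ differ by a constant. Such rows would be proportional in the entrywise exponential $\exp(B)$, so this is weaker than the rank condition of \cite{hehir}. Assumption \assumption{2} is their support condition, made uniform in $n$. Assumption \assumption{3} says that a covariate effect which is small on average is unlikely to be large at a new node. It holds automatically in their setting, and in many others.

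\begin{proposition}
\label{prop:tails}
Assumption \assumption{3} holds, with $\kappa$ independent of $n$, in each of these cases.
\begin{itemize}
\item[(i)] The features and the law of $Z$ do not depend on $n$.
\item[(ii)] The features are $x_m(z,z')=\ind{z_m=z'_m}$, the coordinates of $Z$ are discrete and independent, and $\E x_m(Z,Z')\le1-\gamma$ for all $m$. The number of covariates, their numbers of levels and their marginal laws are otherwise arbitrary.
\item[(iii)] The features are as in (ii), and the law of $Z$ has a density between two positive constants with respect to a law as in (ii).
\end{itemize}
\end{proposition}

To define the signal strength, suppose $a_i=0$. Let $p^k(z)=\alpha_nf(B_{k\theta'}+s_\beta(z,Z'))$ be the probability that a node with label $k$ and covariate $z$ connects to a random node $(\theta',Z')$. With $\psi_t(p,q)=tp+(1-t)q-p^tq^{1-t}$, put
$$
D(z)=\min_{k\ne k'}\ \max_{t\in[0,1]}\ n\,\E\,\psi_t\big(p^k(z),p^{k'}(z)\big).
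$$
This is the divergence of \cite{as1} as seen from a node with covariate $z$. Taking $t=1/2$ for the lower bound gives
\begin{equation}
\label{eq:Dbounds}
\frac{\gamma^3}{8\Lambda^3}\,d\le D(z)\le\Lambda d .
\end{equation}
The \emph{signal strength} $\Gamma_n$ is the unique positive solution of
\begin{equation}
\label{eq:Gamma}
n\,\E\exp\big(-D(Z)/\Gamma_n\big)=1 .
\end{equation}
It lies between $\inf_zD(z)/\log n$ and $\sup_zD(z)/\log n$, so it is of order $d/\log n$.

In the next three lemmas, $A$ is a nonrandom set of size $N$, $M=o(N)$, and $d\ge c_0\log n$ for a constant $c_0>0$. We write $\eta$ for the fraction of $A$ on which a labeling $\hat\theta$ differs from $\theta$.

\begin{lemma}
\label{lem:part1}
Assume \assumption{1}. With the best choice of label names, Part~1 satisfies
$$
\frac{\E\|\hat H-H\|_F^2}{N^2}\le\frac{Cn}{N\sqrt d},\qquad \E\eta\le C\left(\frac n{N\sqrt d}+\sqrt{\frac MN}\right).
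$$
\end{lemma}

For Part~2, the relevant errors are the functions $u_{kl}=\hat B_{kl}-B_{kl}+s_{\hat\beta}-s_\beta$. Put $\eps=\max_{k,l}\|u_{kl}\|$, where the norm is computed with the fit held fixed. The vector $\beta$ itself need not be identifiable.

\begin{lemma}
\label{lem:part2}
Assume $a_i=0$ and \assumption{2}. There is a random variable $\xi_A\ge0$ with $\E\xi_A\le C\sqrt{M/n}$ such that, simultaneously for all labelings of $A$, Part~2 satisfies $\eps^2\le C(n/N)(\eta+\xi_A)$.
\end{lemma}

\begin{lemma}
\label{lem:part3}
Assume $a_i=0$ and \assumption{3}, and fix $\delta\in(0,1)$. Let $i\notin A$, and suppose the labeling of $A$ and the fit are functions of the nodes other than $i$ and the edges among them. For $\bar\eps>0$, let $\cG=\{\eta\le\delta,\ \eps\le\bar\eps\}$. For all large $n$, Part~3 satisfies
$$
\Pr(\cG,\ \hat\theta_i\ne\theta_i)\le K\,\E\exp\Big(-\frac Nn(1-C\delta)D(Z)\Big)+2K^2\exp\Big(-\frac{\delta^2}{\kappa^2\bar\eps^2}\Big)+Ce^{-c\delta^2N},
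$$
where $c$ and $C$ do not depend on $\delta$ or $\bar\eps$.
\end{lemma}

The middle term is $o(1/n)$ once $\bar\eps^2=o(1/\log n)$, and the second pass of Algorithm~\ref{alg:main} achieves this. The first term then determines the threshold.

\begin{theorem}
\label{thm:main}
Assume $a_i=0$ and \assumption{2}.
\begin{itemize}
\item[(a)] If \assumption{1} and \assumption{3} hold, $M\le n/\log^3n$ and $\liminf\Gamma_n>1$, then the output of Algorithm~\ref{alg:main} is perfect with probability tending to one.
\item[(b)] If $\limsup\Gamma_n<1$, then the probability that any estimator based on $Y$ and the covariates is perfect tends to zero, even if it knows $B$, $\beta$, $\alpha_nf$ and the law of $(\theta,Z)$.
\end{itemize}
\end{theorem}

At larger degrees we can drop \assumption{2} and \assumption{3} and allow degree effects, which may depend on both the communities and the covariates.

\begin{theorem}
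\label{thm:profile}
Assume \assumption{1} and $M=o(n)$. There is a constant $C_0=C_0(K,R,\Lambda,\gamma)$ such that, if $d\ge C_0(M+\log n)$, the output of the profile variant is perfect with probability tending to one.
\end{theorem}

For $M=O(\log n)$ this degree requirement has the optimal order, by Theorem~\ref{thm:main}(b). Finally, with finitely many cells we need neither \assumption{1} nor knowledge of the link.

\begin{theorem}
\label{thm:finite}
Assume $a_i=0$, that $\cZ$ is a fixed finite set, and that $\Pr(\theta=k,Z=z)\ge\gamma$ for all $k,z$. Then $\Gamma_n=(1+o(1))\min_zD(z)/\log n$. If $\liminf\Gamma_n>1$, the output of the link-free variant is perfect with probability tending to one.
\end{theorem}

In this last case the network is an SBM with $K\tilde L$ blocks \cite{mele,hehir}, and the value of the threshold is what \cite{as1} would lead one to expect. The additional point is that \eqref{eq:match} matches cells correctly for every admissible link. The criterion of \cite{hehir} scales the eigenvectors of $\hat\Omega$ by the square roots of the absolute eigenvalues, and is analyzed through a Kronecker factorization specific to the log link. Comparing the rows of $\hat\Omega$ directly reduces the question to a rearrangement inequality.

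\section{Examples}
\label{sec:examples}

Take the ACSBM with the log link, $\alpha_n=\log n/n$, and two equally likely communities, with $e^{B_{11}}=e^{B_{22}}=v$ and $e^{B_{12}}=w\ne v$. Let the covariates be independent of each other and of $\theta$, with the $m$-th uniform on $L_m\ge2$ levels, and let $\|\beta\|_1\le R$. Then $D$ is constant and
$$
\Gamma_n=\frac{(\sqrt v-\sqrt w)^2}2\prod_{m=1}^M\Big(1+\frac{e^{\beta_m}-1}{L_m}\Big).
$$
At $\beta=0$ we recover the threshold of \cite{abh}. Theorem~\ref{thm:main} applies for all $M\le n/\log^3n$, although once $M\ge3\log_2n$ every node is alone in its cell with high probability. The theorem continues to apply, with $\Gamma_n$ given by \eqref{eq:Gamma}, if $\Pr(\theta=1\mid Z)$ is an arbitrary unknown function with values in $[\gamma,1-\gamma]$.

For a continuous covariate such as age, take $\cZ=[0,1]$ and $x_1(z,z')=|z-z'|$. Proposition~\ref{prop:tails}(i) gives \assumption{3} for any fixed age distribution. If a community is absent from part of the age range, \assumption{2} fails. Theorem~\ref{thm:profile} still applies to the matrix $B$ above, for any fixed joint law under which $\theta$ is not a function of age.

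\section{Discussion}
\label{sec:discussion}

Under our assumptions, the number of covariate cells is no obstacle to perfect clustering, and nearly linearly many unknown covariate effects can be removed without changing the recovery threshold.

Several restrictions remain. The number of communities is fixed and the total covariate effect is bounded. In the ACSBM the range of $s_\beta$ has width $\|\beta\|_1$, so under the log link the second restriction amounts to keeping all edge probabilities of the same order. Theorems~\ref{thm:main}(a) and~\ref{thm:profile} need a known link and parameter bound, and they exclude rows of $B$ that differ by a constant. With degree effects some such exclusion is necessary, because a matrix $B_{kl}=v_k+v_l$ can be absorbed into the $a_i$. We have not determined the sharp constant under degree correction. Finally, the results are asymptotic and we report no simulations. The convex program in Part~1 costs more than the single decomposition of $Y$ used in \cite{hehir}, and a faster replacement would be useful in practice.

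\appendix

\section{Appendix}
\label{appendix}

\subsection{Preliminaries}

We write $\alpha=\alpha_n$ and take $n$ large. The inequalities of Hoeffding, Bernstein and McDiarmid, symmetrization, and the contraction principle are used in their standard forms \cite{blm}. The facts in this subsection are also standard.

\begin{fact}
\label{fact:norm}
If $d\ge c_0\log n$, then with probability at least $1-2/n$ we have $\|Y-P\|_2\le C\sqrt d$ and all degrees are at most $Cd$. Also $\E\|Y-P\|_2\le C\sqrt d$. These bounds pass to principal submatrices.
\end{fact}
\begin{proof}
Theorem~5.2 of \cite{leirinaldo} concerns a graph with independent edges whose probabilities are at most $d'/n$, where $d'\ge c_0\log n$. It states that for each $r>0$ the adjacency matrix is within $C(r,c_0)\sqrt{d'}$ of its mean in spectral norm, with probability at least $1-n^{-r}$. Apply it given the node variables, with $r=1$ and $d'=\Lambda d$. The diagonal of $P$ adds at most $\Lambda\alpha$. The degree bound follows from Bernstein's inequality and a union bound. For the expectation, use that $\|Y-P\|_2\le Cn$ always.
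\end{proof}

\begin{fact}
\label{fact:loss}
For all real $h,h',y$, with $p=\alpha f(h)$,
$$
\frac{(h'-h)^2}{2\Lambda}\le\ell(h',y)-\ell(h,y)+\frac{(y-p)(h'-h)}\alpha\le\frac{\Lambda(h'-h)^2}2 .
$$
\end{fact}
\begin{proof}
The middle expression equals $\int_h^{h'}(f(x)-f(h))\,dx$.
\end{proof}

\begin{fact}
\label{fact:subspace}
Let $\xi$ have independent centered coordinates with variances at most $v$. If $\mathcal U$ is a set of vectors of length at most $\rho$ in a subspace of dimension $m$, then $\E\sup_{u\in\mathcal U}|\langle\xi,u\rangle|\le\rho\sqrt{mv}$.
\end{fact}
\begin{proof}
If $\Pi$ projects onto the subspace, the supremum is at most $\rho\|\Pi\xi\|_2$, and $\E\|\Pi\xi\|_2^2\le mv$.
\end{proof}

\begin{fact}
\label{fact:uniform}
Let $W_1,\dots,W_N$ be i.i.d., let $\mathcal U$ be a set of functions bounded by $4R$ in a linear space of dimension $m$, and let $\phi(x)$ be $|x|$ or $x^2$. Then
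$$
\sup_{u\in\mathcal U}\Big|\frac1N\sum_j\phi(u(W_j))-\E\phi(u(W_1))\Big|
$$
has mean at most $C\sqrt{m/N}$, and exceeds its mean by $\delta$ with probability at most $e^{-c\delta^2N}$. The bound on the mean also holds for functions $u(W_i,W_j)$ averaged over all pairs $i\ne j$.
\end{fact}
\begin{proof}
Symmetrization and contraction bound the mean by $CN^{-1}\E\sup_u|\sum_j\xi_ju(W_j)|$, with independent random signs $\xi_j$. Apply Fact~\ref{fact:subspace} with $\rho=4R\sqrt N$. The tail bound is McDiarmid's inequality. An average over all pairs is the mean, over permutations of the sample, of averages over $\lfloor N/2\rfloor$ disjoint pairs. Disjoint pairs are i.i.d., so the last claim follows by convexity of the supremum.
\end{proof}

\begin{fact}
\label{fact:kmeans}
(i) If $X$ has rank at most $r$ and $X'$ is a best rank-$r$ approximation of $X''$, then $\|X'-X\|_F^2\le8r\|X''-X\|_2^2$.

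(ii) Suppose the $N$ rows of $X$ take $K$ values at mutual distance at least $\rho$, each value occurring at least $cN$ times. Then $K$-means on the rows of any $X'$ misclassifies at most $C\|X'-X\|_F^2/\rho^2$ rows.
\end{fact}
\begin{proof}
For (i), $X'-X$ has rank at most $2r$ and spectral norm at most $2\|X''-X\|_2$.

For (ii) we argue as in \cite{leirinaldo}. Let $\bar X$ be the matrix of fitted centers. Since $X$ is feasible for $K$-means, $\|\bar X-X\|_F\le C\|X'-X\|_F$. Call row $i$ bad if $\|\bar X_{i*}-X_{i*}\|_2\ge\rho/2$. At most $C\|X'-X\|_F^2/\rho^2$ rows are bad. If a whole class is bad, this number is at least $cN$, and the claim holds after enlarging $C$. Otherwise, good rows from different classes have different centers. There are only $K$ centers, so the good rows are classified correctly.
\end{proof}

\begin{fact}
\label{fact:align}
Suppose there are $J=O(\log\log n)$ folds of nearly equal size, and the reference labeling has $o_P(n/J)$ errors up to a permutation. If every fold is labeled perfectly with probability tending to one, jointly over the folds, then so is $[n]$ after alignment.
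\end{fact}
\begin{proof}
By Hoeffding's inequality, with probability tending to one every community has at least $\gamma n/(2J)$ nodes in every fold. If the reference has $e$ errors, the correct naming of a fold disagrees with it at most $e$ times. Any other naming disagrees at least $\gamma n/(2J)-e$ times, which exceeds $e$ with probability tending to one.
\end{proof}

\subsection{Proofs of Results}

\subsubsection{Representation Results}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The $E_m$ are symmetric, so $T$ is positive semi-definite with trace $M'\le M$. Hence at most $\sqrt{MN}$ of its eigenvalues exceed $\sqrt{M/N}$. Write $S_b=\sum_mc_mE_m$, so that $\sum_mc_m^2=\|S_b\|_F^2$. For a unit vector $v\perp V$, Cauchy--Schwarz gives
$$
\|S_bv\|_2^2\le\Big(\sum_mc_m^2\Big)\sum_m\|E_mv\|_2^2=\|S_b\|_F^2\,v^TTv\le\|S_b\|_F^2\sqrt{M/N}.
$$
Finally, row $i$ of $H-S_\beta$ is $(\mu_{\theta_i}+a_i\vone)^T$, and $Q\vone=0$.
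\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
It suffices to prove $\Pr(r_u(Z)>t\|u\|)\le Ce^{-ct^2}$ for $t\ge C$, since this gives \assumption{3} for a large enough $\kappa$.

(i) Modulo null functions, the span is a fixed finite-dimensional space, on which the $L^2$ and $L^\infty$ norms are equivalent. Thus $r_u(Z)\le C\|u\|$ almost surely.

(ii) Let $u=b_0+\sum_mb_mx_m$ and $q_m=\E x_m(Z,Z')$. The variables $x_m(Z,Z')$ are independent and Bernoulli, so
$$
\|u\|^2\ge\sum_mb_m^2q_m(1-q_m)\ge\gamma\sum_mb_m^2q_m .
$$
Each level of covariate $m$ has probability at most $\sqrt{q_m}$. Changing $z_m$ therefore changes $r_u(z)$ by at most $2|b_m|\sqrt{q_m}$. Since $\E r_u(Z)\le\|u\|$, McDiarmid's inequality gives $\Pr(r_u(Z)>(1+t)\|u\|)\le e^{-\gamma t^2/2}$.

(iii) The change of law alters $r_u$, $\|u\|$ and all probabilities by bounded factors.
\end{proof}

\subsubsection{Consistency of Part 1}

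We first show that a small subspace chosen from the covariates cannot hide the contrast between two communities.

\begin{lemma}
\label{lem:separation}
Assume \assumption{1}. Let $U\subset\R^A$ be a subspace determined by $Z_1,\dots,Z_n$, with dimension bounded by a nonrandom sequence that is $o(N)$. With probability at least $1-Ce^{-cN}$,
$$
\dist(\mu_k-\mu_{k'},U)^2\ge\gamma N/2\qquad\text{for all }k\ne k'.
$$
\end{lemma}
\begin{proof}
Fix $k\ne k'$. The entries of $\mu_k-\mu_{k'}$ are $B_{k\theta_j}-B_{k'\theta_j}$. Write this vector as $v+\xi$, where $v$ is its conditional mean given the covariates. Let $\Pi$ project onto $U$ and put $v'=(I-\Pi)v$. Then
$$
\dist(v+\xi,U)^2\ge\|\xi\|_2^2-\|\Pi\xi\|_2^2+2\langle v',\xi\rangle .
$$
The $\xi_j$ are i.i.d.\ and bounded, with $\E\xi_j^2\ge\gamma$. So $\|\xi\|_2^2\ge3\gamma N/4$ except with probability $e^{-cN}$.

Given the covariates, the $\xi_j$ are independent and centered, while $U$ and $v'$ are fixed and $\|v'\|_2\le2R\sqrt N$. Hoeffding's inequality gives $2\langle v',\xi\rangle\ge-\gamma N/8$ except with probability $e^{-cN}$. Applied on a $1/2$-net of the unit sphere of $U$, it gives $\|\Pi\xi\|_2^2\le\gamma N/8$ except with probability $5^{\dim U}e^{-cN}$. Adding the three bounds proves the claim.
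\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part1}]
The matrix $G=H-S_\beta$ has entries bounded by $3R$ and nuclear norm at most $(\sqrt K+2)RN$, so $H$ is feasible. Write $\hat H=\hat G+S_{\hat b}$ and $\Delta=\hat H-H$. Optimality and Fact~\ref{fact:loss} give
$$
\frac\alpha{2\Lambda}\|\Delta\|_F^2\le\langle Y-P,\Delta\rangle\le2(K+2)RN\|Y-P\|_2+\sup_{b\in\cB}|\langle Y-P,S_b-S_\beta\rangle| .
$$
By Fact~\ref{fact:norm}, the first term has mean at most $CN\sqrt d$. In the second, the diagonal contributes at most $CN\alpha$. Fact~\ref{fact:subspace}, applied given the node variables to the entries with $i<j$, bounds the mean of the rest by $CN\sqrt{M\alpha}$. Both are at most $CN\sqrt d$. Dividing by $\alpha N^2$ proves the first bound.

By Proposition~\ref{prop:V}, $\hat HQ=X+S_\beta Q+\Delta Q$, where $X$ has rank at most $K$ and
$$
\|S_\beta Q+\Delta Q\|_2^2\le2R^2N^2\sqrt{M/N}+2\|\Delta\|_F^2 .
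$$
Apply Lemma~\ref{lem:separation} with $U=V$, and Hoeffding's inequality to the community sizes. Except with probability $Ce^{-cN}$, the $K$ row values of $X$ are at squared distance at least $\gamma N/2$, and each occurs at least $\gamma N/2$ times. On this event Fact~\ref{fact:kmeans} gives $\eta\le C(\sqrt{M/N}+\|\Delta\|_F^2/N^2)$. Take expectations and use $e^{-cN}\le C\sqrt{M/N}$.
\end{proof}

\subsubsection{Consistency of Part 2}

\begin{proof}[Proof of Lemma~\ref{lem:part2}]
Let $\hat{\mathcal L}$ be the objective of Part~2 divided by $N(N-1)$, and let $\mathcal L$ be the same quantity with the true labels. Their summands differ only at pairs with a misclassified endpoint, and there by at most $C(1+Y_{ij}/\alpha)$. Let $\mathcal D$ be the event that all degrees are at most $Cd$. On $\mathcal D$, uniformly over the parameters,
$$
|\hat{\mathcal L}-\mathcal L|\le C\,\frac{\eta N(N+d/\alpha)}{N^2}\le\frac{C\eta n}N .
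$$
Consequently $\mathcal L(\hat B,\hat\beta)\le\mathcal L(B,\beta)+C\eta n/N$.

Put $W_i=(\theta_i,Z_i)$. Let $\mathcal U$ consist of the functions
$$
u\big((k,z),(l,z')\big)=B'_{kl}-B_{kl}+s_b(z,z')-s_\beta(z,z')
$$
with $(B',b)$ feasible. They are bounded by $4R$ and lie in a space of dimension at most $M+K^2$. Define
$$
\xi_1=\sup_{u\in\mathcal U}\Big|\sum_{i\ne j}\frac{(Y_{ij}-P_{ij})u(W_i,W_j)}{\alpha N(N-1)}\Big|,\qquad
\xi_2=\sup_{u\in\mathcal U}\Big|\sum_{i\ne j}\frac{u(W_i,W_j)^2}{N(N-1)}-\E u(W,W')^2\Big| .
$$
Neither depends on the labeling. Facts~\ref{fact:subspace} and~\ref{fact:uniform} give
$$
\E\xi_1\le\frac CN\sqrt{\frac M\alpha}=\frac{Cn}N\sqrt{\frac M{nd}},\qquad\E\xi_2\le C\sqrt{\frac MN}\le\frac{Cn}N\sqrt{\frac Mn}.
$$
Let $\hat u\in\mathcal U$ correspond to the fit. By \assumption{2} and Fact~\ref{fact:loss}, on $\mathcal D$,
$$
\gamma^2\eps^2\le\E_{W,W'}\hat u(W,W')^2\le C(\eta n/N+\xi_1)+\xi_2 .
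$$
We always have $\eps\le4R$, and $\Pr(\mathcal D^c)\le2/n$. So $\xi_A=(N/n)(\xi_1+\xi_2)+\ind{\mathcal D^c}$ has the required properties.
\end{proof}

\subsubsection{Consistency of Part 3}

The following Chernoff bound needs the estimated probabilities to be accurate only on average.

\begin{lemma}
\label{lem:test}
Let $p_j,q_j,\hat p_j,\hat q_j\in[\alpha/C_1,C_1\alpha]$ be nonrandom for $j\in A$, with $\sum_j(|\hat p_j-p_j|+|\hat q_j-q_j|)\le\delta N\alpha$. Let $Y_j\sim\mathrm{Bernoulli}(p_j)$ be independent. For every $t\in[0,1]$,
$$
\Pr\Big(\sum_j(Y_j\log\hat q_j-\hat q_j)\ge\sum_j(Y_j\log\hat p_j-\hat p_j)\Big)\le\exp\Big(-\sum_j\psi_t(p_j,q_j)+C\delta N\alpha\Big),
$$
where $C$ depends only on $C_1$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to the exponential of $1-t$ times the difference of the two sums, and use $1+x\le e^x$. The logarithm of the probability is at most
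$$
\sum_j\Big[p_j\big((\hat q_j/\hat p_j)^{1-t}-1\big)-(1-t)(\hat q_j-\hat p_j)\Big].
$$
At $(\hat p_j,\hat q_j)=(p_j,q_j)$ the summand equals $-\psi_t(p_j,q_j)$. Its partial derivatives in $\hat p_j$ and $\hat q_j$ are bounded on the stated range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part3}]
Let $p^k_j=\alpha f(B_{k\theta_j}+s_\beta(Z_i,Z_j))$. Consider three events.

First, $r_{u_{kl}}(Z_i)\le\delta$ for all $k,l$. The fit and $\cG$ are independent of $Z_i$. So by \assumption{3}, the probability that $\cG$ holds and this event fails is at most $2K^2\exp(-\delta^2/(\kappa\bar\eps)^2)$.

Second, $N^{-1}\sum_{j\in A}|u(Z_i,Z_j)|\le r_u(Z_i)+\delta$ for all $u=\tau+s_b-s_\beta$ with $|\tau|\le2R$ and $b\in\cB$. By Fact~\ref{fact:uniform} given $Z_i$, and because $M=o(N)$, this fails with probability at most $e^{-c\delta^2N}$.

Third, for all $k\ne k'$,
\begin{equation}
\label{eq:empirical}
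\max_{t\in[0,1]}\sum_{j\in A}\psi_t(p_j^k,p_j^{k'})\ge\frac NnD(Z_i)-\delta N\alpha .
\end{equation}
Given $Z_i$, take the $t$ that maximizes the population divergence for $k,k'$. The summands are then i.i.d.\ in $[0,\Lambda\alpha]$ with mean at least $D(Z_i)/n$. So \eqref{eq:empirical} fails with probability at most $K^2e^{-c\delta^2N}$.

On $\cG$ and the first two events, for every $k$,
$$
\sum_{j\in A}|\hat p_j^k-p_j^k|\le\Lambda\alpha\sum_{j\in A}\Big(2R\,\ind{\hat\theta_j\ne\theta_j}+\sum_{l=1}^K|u_{kl}(Z_i,Z_j)|\Big)\le C\delta N\alpha .
$$
All four events are determined by the node variables and the edges not incident to $i$. Condition on these, and apply Lemma~\ref{lem:test} to each $k'\ne\theta_i$. When the four events hold, the conditional error probability is at most $K\exp(-(N/n)D(Z_i)+C\delta N\alpha)$. By \eqref{eq:Dbounds}, $N\alpha\le C(N/n)D(Z_i)$. Taking expectations finishes the proof.
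\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\lambda=\log n$. Choose $\zeta\in(0,1/2)$ with $1/\Gamma_n\le1-2\zeta$ for large $n$. By \eqref{eq:Dbounds} and \eqref{eq:Gamma}, we have $d\ge\lambda/\Lambda$ and
\begin{equation}
\label{eq:above}
n\,\E e^{-(1-\zeta)D(Z)}\le e^{-c\zeta d}\,n\,\E e^{-D(Z)/\Gamma_n}=e^{-c\zeta d}\longrightarrow0 .
\end{equation}
Fix $\delta$ so that $C\delta\le\zeta/2$ in Lemma~\ref{lem:part3}. Constants may now depend on $\delta$.

Consider round $t$. For the analysis, rename the labels on $A_0$ to agree best with $\theta$, and carry these names through the round. This renaming involves only $A_0$. Let $\eta_0,\eps_0$ and $\eta_1,\eps_1$ be the errors on $A_0$ and $A_1$.

We have $|A_0|\ge n/(2J)$ and $\sqrt{M/n}\le\lambda^{-3/2}$. Lemmas~\ref{lem:part1} and~\ref{lem:part2} give $\E\eta_0\le CJ\lambda^{-1/2}$ and $\E\eps_0^2\le CJ^2\lambda^{-1/2}$. By Markov's inequality, the event
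$$
\cG_0=\{\eta_0\le\delta,\ \eps_0^2\le\lambda^{-1/4}\}
$$
fails with probability at most $CJ^2\lambda^{-1/4}$.

Apply Lemma~\ref{lem:part3} with $A=A_0$ to each node of $A_1$. This gives
$$
\E[\eta_1\ind{\cG_0}]\le Ke^{-c\lambda/J}+2K^2e^{-c\lambda^{1/4}}+Ce^{-cn/J}\le\lambda^{-2}.
$$
Since $|A_1|/n\to1$, Lemma~\ref{lem:part2} gives $\E[\eps_1^2\ind{\cG_0}]\le C\lambda^{-3/2}$. Hence
$$
\cG_1=\{\eta_1\le\delta,\ \eps_1^2\le\lambda^{-5/4}\}
$$
also fails with probability at most $CJ^2\lambda^{-1/4}$.

The labels and fit on $A_1$ involve no node of $I_t$. For $i\in I_t$, Lemma~\ref{lem:part3} with $A=A_1$ and \eqref{eq:above} give
$$
\Pr(\cG_1,\ \hat\theta_i\ne\theta_i)\le K\,\E e^{-(1-\zeta)D(Z)}+2K^2e^{-c\lambda^{5/4}}+Ce^{-cn}=o(1/n),
$$
uniformly in $i$ and $t$. Summing over nodes and rounds, all folds are labeled perfectly except with probability $CJ^3\lambda^{-1/4}+o(1)\to0$. By Lemma~\ref{lem:part1}, the reference labeling has $O_P(n\lambda^{-1/2})=o_P(n/J)$ errors. Fact~\ref{fact:align} completes the proof.
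\end{proof}

\subsubsection{Impossibility Below the Threshold}

As in \cite{abh,as1}, we look for many nodes whose labels can be changed one at a time with little loss of posterior probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:Dbounds}, $d\le C\log n$. We claim that for some constant $\rho>0$,
\begin{equation}
\label{eq:below}
\E e^{-D(Z)}\ge n^{-1+\rho}.
\end{equation}
If $d\le(\log n)/(2\Lambda)$, the left side is at least $n^{-1/2}$. Otherwise, choose $\zeta>0$ with $1/\Gamma_n\ge1+\zeta$ for large $n$. By \eqref{eq:Gamma} the left side is then at least $n^{-1}\exp(\zeta\inf_zD(z))$, and \eqref{eq:Dbounds} gives the claim.

Let $I$ be the first $\lfloor n/\log^2n\rfloor$ nodes, and let $A=[n]\setminus I$. For $i\in I$, let $\mathcal E_i$ be the event that some label other than $\theta_i$ gives $(Y_{ij})_{j\in A}$ a likelihood at least as large as $\theta_i$ does, all other labels being the true ones. Given the node variables $W_A$ on $A$, these events are independent and equally likely.

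\emph{Step 1: the probability of $\mathcal E_i$.} Fix $z$, and let $k,k',t$ attain $D(z)$. Since $\psi_0=\psi_1=0$ and $D(z)>0$, we have $0<t<1$. Put $p=p^k(z)$, $q=p^{k'}(z)$ and $r=p^tq^{1-t}$. Stationarity in $t$ gives $\E[r\log(p/q)]=\E[p-q]$, and therefore
\begin{equation}
\label{eq:tilt}
\E[r\log(r/p)-r+p]=\E[r\log(r/q)-r+q]=\E\psi_t(p,q)=D(z)/n .
\end{equation}
Let $p_j,q_j,r_j$ be the values of $p,q,r$ at node $j\in A$, and let $\pi_p,\pi_q,\pi_r$ be the corresponding product Bernoulli laws on $\{0,1\}^A$. Under $\pi_r$, the variable $L_p=\log(\pi_r/\pi_p)$ has variance at most $Cd$ and mean
$$
\sum_{j\in A}\big(r_j\log(r_j/p_j)-r_j+p_j\big)+O(n\alpha^2).
$$
The same holds for $L_q=\log(\pi_r/\pi_q)$ with $q_j$ in place of $p_j$. As functions of $W_A$, the summands are i.i.d.\ and bounded by $C\alpha$. By \eqref{eq:tilt} and Hoeffding's inequality, both means are at most $D(z)+1$, except with probability $2\exp(-cn/\log^2n)$. When they are, Jensen's inequality gives
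\begin{equation}
\label{eq:overlap}
\sum_y\min\{\pi_p(y),\pi_q(y)\}=\E_{\pi_r}e^{-\max(L_p,L_q)}\ge e^{-\E_{\pi_r}\max(L_p,L_q)}\ge e^{-D(z)-C\sqrt{\log n}} .
\end{equation}
The last step bounds the mean of the maximum by the larger mean plus the two standard deviations.

By Fubini's theorem and Markov's inequality, with probability tending to one over $W_A$, the set of $z$ for which \eqref{eq:overlap} fails has probability at most $n^{-2}$. By \assumption{2},
$$
\Pr(\mathcal E_i\mid W_A,Z_i=z)\ge\gamma\big[\pi_p(\pi_q\ge\pi_p)+\pi_q(\pi_p\ge\pi_q)\big]\ge\gamma\sum_y\min\{\pi_p(y),\pi_q(y)\}.
$$
For such $W_A$, \eqref{eq:below} now gives
$$
|I|\,\Pr(\mathcal E_i\mid W_A)\ge\gamma|I|e^{-C\sqrt{\log n}}\big(n^{-1+\rho}-n^{-2}\big)\ge4n^{\rho/2}.
$$
By Chebyshev's inequality, at least $2n^{\rho/2}$ of the events $\mathcal E_i$ occur with probability tending to one.

\emph{Step 2: the posterior.} Given all node variables and the edges between $I$ and $A$, a node of $I$ has a neighbor in $I$ with probability at most $\Lambda\alpha|I|\to0$. By Markov's inequality, with probability tending to one at least $n^{\rho/2}$ nodes $i\in I$ satisfy $\mathcal E_i$ and have no neighbor in $I$.

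Change the label of one such node to the label supplied by $\mathcal E_i$. The prior probability of the labeling given the covariates is multiplied by at least $\gamma$. The likelihood of the edges to $A$ does not decrease. The likelihood of the non-edges within $I$ is multiplied by at least $(1-\Lambda\alpha)^{|I|}\ge1/2$. Different nodes give different labelings, so the posterior probability of the true labeling is at most $\omega_n=2/(\gamma n^{\rho/2})$, with probability tending to one.

Given the data, an estimator is perfect for at most $K!$ labelings. The probability that it is perfect while the true labeling has posterior probability at most $\omega_n$ is thus at most $K!\,\omega_n\to0$.
\end{proof}

\subsubsection{Consistency of the Variants}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take $C_0\ge1$, and let $A$ be either fold. For $i\notin A$, let $v_{i,b}=(s_b(Z_i,Z_j))_{j\in A}$ and $U_i=V+\{v_{i,b}:b\in\R^M\}$. This subspace is determined by the covariates and has dimension at most $\sqrt{MN}+M+1=o(N)$. By Lemmas~\ref{lem:part1} and~\ref{lem:separation} and a union bound, the following hold with probability tending to one, with nonrandom $o(\cdot)$ terms:
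$$
\eta=o(1),\qquad\|\hat H-H\|_F=o(N),\qquad|\hat C_k|\ge\gamma N/2,\qquad\dist(\mu_k-\mu_{k'},U_i)^2\ge\gamma N/2
$$
for all $k\ne k'$ and $i\notin A$. Condition on the node variables and the edges within $A$, and suppose these statements hold.

Let $\bar v_{k,b}$ be the average of the rows of $S_b$ over $\hat C_k$, and $\bar a_k$ the average degree effect there. The average of the rows of $\hat H$ over $\hat C_k$ equals $\mu_k+\bar v_{k,\beta}+\bar a_k\vone+e_k$, where
$$
\|e_k\|_2\le\|\hat H-H\|_F/|\hat C_k|^{1/2}+C\eta\sqrt N=o(\sqrt N).
$$
The true row of node $i$ is $h^*=\mu_{\theta_i}+v_{i,\beta}+a_i\vone$. So the vector $h$ in \eqref{eq:candidates} satisfies
$$
h-h^*=(\mu_k-\mu_{\theta_i})+(\bar v_{k,\beta}-\bar v_{k,b})+(v_{i,b}-v_{i,\beta})+(\bar a_k+\tau-a_i)\vone+e_k .
$$
If $k=\theta_i$, the choice $b=\beta$, $\tau=a_i-\bar a_k$ gives $\|h-h^*\|_2^2=o(N)$. Now let $k\ne\theta_i$. The third and fourth terms lie in $U_i$. The second is within $o(\sqrt N)$ of $V$, uniformly in $b\in\cB$, because Proposition~\ref{prop:V} gives
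$$
\|Q\bar v_{k,b}\|_2\le\|S_bQ\|_2/|\hat C_k|^{1/2}\le C(M/N)^{1/4}\sqrt N .
$$
Hence $\|h-h^*\|_2^2\ge\gamma N/3$ for all $h\in\mathcal H_{ik}$. Define
$$
\nu_i=\max_k\sup_{h\in\mathcal H_{ik}}\frac1\alpha\Big|\sum_{j\in A}(Y_{ij}-P_{ij})(h_j-h_j^*)\Big| .
$$
By Fact~\ref{fact:loss}, the minimal loss exceeds the loss of $h^*$ by at most $o(N)+\nu_i$ for the true label, and by at least $\gamma N/(6\Lambda)-\nu_i$ for any other. So node $i$ is classified correctly if $\nu_i\le\gamma N/(15\Lambda)$.

Each $\mathcal H_{ik}$ lies in $[-8R,8R]^A$ and in an affine space of dimension at most $M+1$. By the volume bound it has a $\delta$-net in the maximum norm with at most $(C/\delta)^{M+1}$ points. Take $\delta=\gamma/(90\Lambda^2)$. At each net point, Bernstein's inequality bounds the expression defining $\nu_i$ by $\gamma N/(30\Lambda)$, except with probability $2e^{-cd}$. Also $\sum_jY_{ij}\le2\Lambda N\alpha$ except with probability $e^{-cd}$, and then leaving the net adds at most $3\delta\Lambda N=\gamma N/(30\Lambda)$.

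Thus node $i$ is misclassified with conditional probability at most $e^{CM-cd}$, where $c$ and $C$ depend only on $K,R,\Lambda,\gamma$. This is at most $n^{-2}$ when $C_0$ is large. Take a union bound over nodes and both folds. The reference labeling has $o_P(n)$ errors by Lemma~\ref{lem:part1}, so Fact~\ref{fact:align} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $D_*=\min_zD(z)$. Equation \eqref{eq:Gamma} gives $\gamma e^{-D_*/\Gamma_n}\le1/n\le e^{-D_*/\Gamma_n}$, which proves the first claim. Now suppose $\liminf\Gamma_n>1$, so that $d\ge(\log n)/\Lambda$ and \eqref{eq:above} holds.

Let $A$ be $[n]$ or the complement of a fold. Let $\cG_A$ be the event that $\|Y-P\|_2\le C\sqrt d$ on $A\times A$ and that each pair $(k,z)$ occurs at least $\gamma n/2$ times in $A$. By Fact~\ref{fact:norm} and Hoeffding's inequality, these $J+1$ events hold together with probability tending to one. We work on $\cG_A$.

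The matrix $P$ has rank at most $K\tilde L$. Within a cell, rows from different communities are at squared distance at least $(\gamma n/2)(\alpha\gamma/\Lambda)^2$. By Fact~\ref{fact:kmeans}, each cell has at most $Cd/(n\alpha^2)=Cn/d$ misclassified nodes, up to its own permutation. Name the clusters in each cell accordingly, and put $\Omega_{(k,z),(l,y)}=\alpha f(B_{kl}+s_\beta(z,y))$. Every entry of $\hat\Omega-\Omega$ is then at most $C\sqrt d/n+C\alpha/d=o(\alpha)$ in absolute value.

We next evaluate \eqref{eq:match} with $\Omega$ in place of $\hat\Omega$. Fix $z$ and a column $(l,y)$, and let $v_k=f(B_{kl}+s_\beta(z,y))$ and $w_k=f(B_{kl}+s_\beta(z_0,y))$. Then $w_k=\phi(v_k)$, where
$$
\phi(x)=f\big(f^{-1}(x)+s_\beta(z_0,y)-s_\beta(z,y)\big)
$$
has difference quotients at least $\Lambda^{-2}$. An antiderivative $\Psi$ of $\phi$ therefore satisfies
$$
\Psi(v_{\sigma(k)})\ge\Psi(v_k)+w_k(v_{\sigma(k)}-v_k)+\tfrac12\Lambda^{-2}(v_{\sigma(k)}-v_k)^2 .
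$$
Summing over $k$ cancels the terms in $\Psi$ and yields
$$
\sum_k(v_{\sigma(k)}-w_k)^2-\sum_k(v_k-w_k)^2=2\sum_kw_k(v_k-v_{\sigma(k)})\ge\Lambda^{-4}\sum_k(B_{\sigma(k)l}-B_{kl})^2 .
$$
Summing over columns, every non-identity permutation costs at least $\alpha^2\gamma^2\Lambda^{-4}$ more than the identity. Replacing $\Omega$ by $\hat\Omega$ changes each cost by $o(\alpha^2)$. So all cells are matched correctly, and the labeling of $A$ has at most $Cn/d=o(n/J)$ errors.

For $i\notin A$ it follows that $\hat p_j^k\in[\alpha/(2\Lambda),2\Lambda\alpha]$ and $\sum_j|\hat p_j^k-p_j^k|=o(N\alpha)$ for all $k$. Neither $\cG_A$ nor the $\hat p_j^k$ involve edges incident to $i$. Lemma~\ref{lem:test} and \eqref{eq:empirical}, with $\delta$ a small constant, give
$$
\Pr(\cG_A,\ \hat\theta_i\ne\theta_i)\le K\,\E e^{-(1-\zeta)D(Z)}+Ce^{-cn}=o(1/n).
$$
A union bound and Fact~\ref{fact:align} complete the proof.
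\end{proof}

\end{document}
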